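# Reliability and Second-Order Cost of Cooperative Fusion with Byzantine Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperative fusion is studied in the model of Kosut and Tong: infinitely many sensors, each Byzantine with probability $\beta$, perfect polling, and a finite memoryless uplink of capacity $C>0$. Their theorem gives capacity $C$ for $\beta<1/2$ and zero otherwise. For $0<\beta<1/2$, it is shown that the least worst-case expected number of polls needed to deliver one of $M$ messages with error probability $\epsilon$ is
$$\frac{(1-\epsilon)\log M}{C}+\frac{\log(1/\epsilon)}{D_\beta}+O\Big(\sqrt{\log M}+\log\log\frac M\epsilon\Big),$$
uniformly as $M/\epsilon\to\infty$. The constant $D_\beta$ is the value of a game with a single sensor, and has a closed form for the binary symmetric and erasure channels. Hence the reliability function is exactly $D_\beta(1-R/C)$ for $0<R<C$, strictly below Burnashev's. For fixed $\epsilon$ and channels with positive transition probabilities, the square-root term is unavoidable. Finally, the $\epsilon$-capacity is found for every $\beta<1$ and every fixed list size, except at one threshold value of $\epsilon$.

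## I. Introduction

A captured sensor still holds the message and still knows the protocol. It can cooperate for as long as that suits the attacker, and lie when a lie does the most harm. This paper measures, in channel uses, what such sensors cost a fusion center.

### A. Cooperative Sensor Fusion

In cooperative fusion [1], [3], the sensors share one of $M$ messages. A fusion center collects it by polling them over a discrete memoryless channel $q(y|x)$ of capacity $C$.

If every sensor is honest, this is variable-length coding with feedback. Burnashev [4] showed that the best error exponent at rate $R$ is $C_1(1-R/C)$, where
$$C_1=\max_{x,x'}D\big(q(\cdot|x)\,\|\,q(\cdot|x')\big).$$
For a fixed error probability $\epsilon$, Polyanskiy, Poor and Verdú [5] showed that the least expected length is $(1-\epsilon)\log M/C+O(\log\log M)$, with no square-root term. See [6] for a recent refinement.

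### B. Byzantine Attack and Related Work

Kosut and Tong [1] let each sensor be Byzantine with probability $\beta$. Using a transmit-then-verify scheme, they proved that the capacity remains $C$ for $\beta<1/2$. They also showed that it is zero for $\beta\ge1/2$. Their conference paper [2] adds misinformed sensors. Both results are first order, and we know of no determination of the error exponent or the second-order term for this model. Later work on Byzantine multiple access, surveyed in [7], concerns users who send separate messages simultaneously.

Exponents are known for related binary tests. Brandão, Harrow, Lee and Peres [8], and in the sequential case Modak, Bakshi, Dey and Prabhakaran [9], let an adversary choose the law of each sample from a convex set. Li, Mo and Hao [10] treat a fixed finite set of sensors, some of them Byzantine. Verifying a message by polling each sensor once is a problem of the kind solved in [8], [9]. We show that this is not optimal in general.

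Several of our tools are borrowed.

- The two-phase code follows Yamamoto and Itoh [11], checking a sender against other sensors follows [1], and randomized early stopping is from [5]. The supermartingale test is in the manner of [8], [9].
- The converse splits time at a posterior threshold, as in [12], and its attacker waits before striking, as in [13].
- The ratio defining $D_\beta$ resembles a Gittins index [14]. The square-root converse uses the small perturbation familiar from bandit lower bounds [15].
- The scheme for Byzantine majorities bounds wasted rounds as dispute control does [16].

### C. Main Results and Organization

For $0<\beta<1/2$, Theorem 1 gives the least expected length jointly in the message size and the error probability. It determines the reliability function at every rate $0<R<C$. Byzantine sensors lower this function on every channel with $C>0$, although they leave the capacity unchanged. Theorem 2 shows that, at fixed error probability and on channels with positive entries, they cost $\Theta(\sqrt{\log M})$ extra polls. Theorem 3 extends the two cases of [1] to a formula for the $\epsilon$-capacity with lists, valid for all $\beta<1$ away from one threshold.

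Section II gives the model. Section III states and proves the results, and Section IV concludes.

## II. Model and Definitions

### A. Network and Channels

The model is that of [1]. There are infinitely many sensors. A *fresh* sensor, meaning one not polled before, is Byzantine with probability $\beta$ independently of the past. It keeps its status afterwards. The polling channel is noiseless and unlimited.

The uplink has finite alphabets $\mathcal X,\mathcal Y$ and capacity $C>0$, and every output is reachable. Logarithms are natural. Write $q_x=q(\cdot|x)$, and let $\mathcal Q$ be the convex hull of the $q_x$. Let $P^*$ be a capacity-achieving input law and $Q^*$ its output law. Recall that $D(p\|Q^*)\le C$ for all $p\in\mathcal Q$, so $Q^*$ is positive.

### B. Polling Protocol

The message $W$ is uniform on $\{1,\dots,M\}$. In slot $t$ the fusion center chooses a sensor $K_t$ and a *query* $f_t:\{1,\dots,M\}\to\mathcal Q$ from some countable collection. An honest sensor chooses its input so that the output $Y_t$ has law $f_t(W)$. This covers the encoders of [1], because a rule based on $W$, the feedback and the sensor's own earlier symbols induces such a query.

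The *transcript* is $H_t=(K^t,f^t,Y^t)$. All choices of the fusion center, including when to stop and its estimate $\hat W$, are randomized functions of the transcript. The number of slots used is $N$.

Byzantine sensors may collude and send any input. They know $W$, the code, the current query and the entire past. Their strategy is called an *attack*. In the *passive* attack they act honestly, and the statuses are then independent of $W$ and the transcript.

### C. Length, Reliability and Capacity

Let $N^*(M,\epsilon)$ be the infimum of $\sup_{\text{attacks}}\mathbb EN$ over codes with $\Pr(\hat W\ne W)\le\epsilon$ under every attack. The *reliability function* $E(R)$ is the supremum of those $E>0$ for which
$$\limsup_{n\to\infty}\tfrac1nN^*(\lceil e^{nR}\rceil,e^{-nE})\le1.$$

Define $N^*_\ell(M,\epsilon)$ in the same way for a decoder that outputs at most $\ell$ messages and errs if $W$ is not among them. The $\epsilon$-capacity with list size $\ell$ is
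$$C_{\epsilon,\ell}=\liminf_{M\to\infty}\frac{\log M}{N_\ell^*(M,\epsilon)},$$
where $N^*_\ell=\infty$ if no code exists.

### D. Interviews

An *interview* questions one sensor about a hypothesis $i\in\{0,1\}$. In each poll the fusion center announces a pair $(x_0,x_1)\in\mathcal X^2$, and an honest sensor sends $x_i$. The *record* $s$ lists the pairs and outputs, and $|s|$ is its number of polls.

An interview of depth $T$ is a randomized rule that, given the record so far, picks the next pair or stops. It makes at least one and at most $T$ polls. Let $\pi(s)$ be the product of the probabilities of its choices along $s$, including the final stop.

A *behavior* of the sensor assigns an output law in $\mathcal Q$ to each record and next pair. Let $m(s)$ be the product of the output probabilities along $s$. The final record then has law $\pi m$, given by $\pi(s)m(s)$. For fixed $T$, the vectors $\pi$ form a compact convex set, and so do the vectors $m$. Convexity holds because tossing a coin between two rules gives another rule after conditioning on the record.

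Let $\rho_i$ be the honest behavior under hypothesis $i$. Given any past, the behavior of a fresh sensor lies in
$$\mathcal M_i=\{(1-\beta)\rho_i+\beta m:\ m\text{ a behavior}\}.$$
Define
$$D_{\beta,T}=\sup_{\pi\text{ of depth }T}\ \min_{m_0\in\mathcal M_0,\ m_1\in\mathcal M_1}\frac{D(\pi m_0\|\pi m_1)}{\mathbb E_{\pi m_0}|s|},\qquad D_\beta=\sup_TD_{\beta,T}.\tag{1}$$

## III. Fusion Reliability and Capacity

**Theorem 1.** *Let $0<\beta<1/2$. There are constants $c_0,\Lambda_0$, depending only on $q$ and $\beta$, such that for all $M\ge2$ and $\epsilon\in(0,1)$ with $\Lambda=\log(M/\epsilon)\ge\Lambda_0$,*
$$-c_0\log\Lambda\ \le\ N^*(M,\epsilon)-\frac{(1-\epsilon)\log M}{C}-\frac{\log(1/\epsilon)}{D_\beta}\ \le\ c_0\big(\sqrt{\log M}+\log\Lambda\big).$$
*In particular, $E(R)=D_\beta(1-R/C)$ for $0<R<C$.*

**Theorem 2.** *Let $0<\beta<1/2$, and suppose $q(y|x)>0$ for all $x,y$. For fixed $\epsilon\in(0,1)$, as $M\to\infty$,*
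$$N^*(M,\epsilon)=\frac{(1-\epsilon)\log M}{C}+\Theta\big(\sqrt{\log M}\big).$$

**Theorem 3.** *Let $0\le\beta<1$, $L=\lfloor1/(1-\beta)\rfloor$, $\ell\ge1$ and $\epsilon\in(0,1)$. Then*
$$C_{\epsilon,\ell}=\begin{cases}\dfrac{C}{L(1-\epsilon)},&1-\epsilon<\ell/L,\\[2mm]0,&1-\epsilon>\ell/L.\end{cases}$$

The theorem of [1] is the case $\ell=1$, $\epsilon\to0$ of Theorem 3. The constant in Theorem 1 has the following properties.

**Proposition 1.** *Let $0<\beta<1/2$.*

*(a) $0<D_{\beta,1}\le D_\beta\le\min\{\log\frac1\beta,\ \frac{1-2\beta}{1-\beta}C_1\}$. Hence $D_\beta$ is finite and $D_\beta<C_1$.*

*(b) Suppose the channel reproduces its input with probability $a$, outputs each other input symbol with probability $a'<a$, and otherwise erases. Then*
$$D_\beta=(1-2\beta)(a-a')\log\frac{(1-\beta)a+\beta a'}{\beta a+(1-\beta)a'}.$$

*(c) $D_\beta-D_{\beta,T}=O(T^{-1}\log T)$ as $T\to\infty$.*

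*(d) For each noisy Z-channel, $D_\beta>D_{\beta,1}$ for all sufficiently small $\beta$.*

For example, on the binary symmetric channel with crossover probability $0.1$, taking $\beta=0.1$ reduces $C_1\approx1.76$ to $D_\beta\approx0.97$.

Subsection A proves the lower bounds in Theorems 1 and 2. Subsections B–D prove the upper bound in Theorem 1, which implies the one in Theorem 2. Subsection E proves Theorem 3, and Subsection F proves Proposition 1. In Subsections A–D, implied constants depend only on $q$ and $\beta$.

We use two standard facts repeatedly. By Ville's inequality, a nonnegative supermartingale started at 1 ever reaches $x$ with probability at most $1/x$. By Sion's theorem [17], $\min\sup=\sup\min$ for a continuous function that is convex in a minimizing variable on a compact convex set and concave in a maximizing variable on a convex set.

### A. Converse

**Lemma 1.** *Let $\Theta$ be a finite-valued random variable drawn before polling begins. Let $\sigma\le N$ be a stopping time of the transcript with finite mean. Let $p_t$ be the law of $Y_t$ given $\Theta,H_{t-1},K_t,f_t$ and the status of $K_t$. Then*
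$$I(\Theta;H_\sigma)\le\mathbb E\sum_{t\le\sigma}D(p_t\|Q^*)\le C\,\mathbb E\sigma.$$

*Proof.* The mutual information is at most the conditional divergence of $H_\sigma$, given $\Theta$, from the law it would have with i.i.d. $Q^*$ outputs. The choices of the fusion center cancel in the likelihood ratio. The chain rule and convexity give the first inequality, and $p_t\in\mathcal Q$ gives the second. ∎

We pair this with Fano's inequality. If a list of size $\ell$ computed from $H_\sigma$ contains $W$ with probability at least $\gamma$, then
$$I(W;H_\sigma)\ge\gamma\log(M/\ell)-\log2.\tag{2}$$

The next lemma shows that interleaving and revisiting sensors cannot beat (1).

**Lemma 2.** *Fix $T$ and messages $u\ne v$. There are an attack for $W=u$ and an attack for $W=v$ such that, for every polling strategy with $N\le T$, the two laws of the transcript satisfy*
$$D(\mathbb P_u\|\mathbb P_v)\le D_\beta\,\mathbb E_uN.$$

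*Proof.* For $\eta>0$ and interviews of depth $T$, put
$$\Phi_\eta(\pi;m_0,m_1)=\sum_s\pi(s)m_0(s)\Big[\log\frac{m_0(s)}{m_1(s)+\eta}-D_\beta|s|\Big].$$
This function is continuous, linear in $\pi$ and convex in $(m_0,m_1)\in\mathcal M_0\times\mathcal M_1$. By (1), its minimum over $(m_0,m_1)$ is nonpositive for each $\pi$. By Sion's theorem, the compact set of pairs with $\Phi_\eta\le0$ for all $\pi$ is nonempty. These sets shrink as $\eta\downarrow0$, so they have a common point. At that point,
$$D(\pi m_0\|\pi m_1)\le D_\beta\,\mathbb E_{\pi m_0}|s|\quad\text{for all }\pi.\tag{3}$$

Write $m_i=(1-\beta)\rho_i+\beta m_i'$. On receiving a query $f$, a Byzantine sensor draws a pair $(x_0,x_1)$ with $\mathbb Eq_{x_0}=f(u)$ and $\mathbb Eq_{x_1}=f(v)$. It answers according to $m_0'$ if $W=u$ and according to $m_1'$ if $W=v$, using only its own record. An honest sensor may be viewed as drawing a pair in the same way and sending the appropriate entry. Append all these pairs to the transcript, which cannot decrease the divergence.

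The statuses are independent. The log-likelihood ratio is therefore $\sum_k\log\big(m_0(s_k)/m_1(s_k)\big)$, where $s_k$ is the record of the $k$th distinct sensor polled. Under $\mathbb P_u$, the fusion center and the other sensors use nothing about that sensor except its record. Given that it is polled, they jointly conduct some interview $\pi_k$ of depth $T$, and $s_k$ has law $\pi_km_0$. By (3), the $k$th term has mean at most $D_\beta\mathbb E_u|s_k|$. Summing over $k$ proves the lemma. ∎

*Proof of the lower bound in Theorem 1.* If $\epsilon>\Lambda^{-2}$, then $\log(1/\epsilon)<2\log\Lambda$, and Lemma 1 with (2) suffices. Assume $\epsilon\le\Lambda^{-2}$, and take a code with worst-case mean length $n$. We may assume $n\le(1/C+1/D_\beta)\Lambda$. With $T=\lceil\Lambda^2\rceil$, every attack has $\Pr(N>T)=O(1/\Lambda)$.

*Step 1: the time to single out a message.* Let $\mathbb P^\circ$ be the law under the passive attack, and let $r_t(w)=\mathbb P^\circ(W=w\mid H_t)$. The transcript *triggers* at the first time $\sigma\le\min(N,T)$ at which some message $U$ has $r_\sigma(U)\ge1-1/\Lambda$. For $\Lambda>2$, this $U$ is unique and $\sigma\ge1$. If there is no trigger, set $\sigma=\min(N,T)$.

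If the code stops by time $T$ without a trigger, its conditional error probability exceeds $1/\Lambda$. So this happens with probability at most $\Lambda\epsilon\le1/\Lambda$. Hence
$$\gamma:=\mathbb P^\circ(\text{trigger and }U=W)=1-O(1/\Lambda).$$
Since $\log M\le\Lambda$, Lemma 1 and (2) give
$$\mathbb E^\circ\sigma\ge\frac{\log M}{C}-O(1).\tag{4}$$

*Step 2: two attacks.* Both attacks are passive except as described.

The *delay attack* acts after slot $\sigma$, provided there is a trigger with $U=W$. It draws $V\ne U$ with probability $r_{\sigma-1}(V)/(1-r_{\sigma-1}(U))$. Sensor $K_\sigma$ continues to act honestly. The other Byzantine sensors follow the first attack of Lemma 2 with $(u,v)=(U,V)$.

The *deception attack* guesses $(t,y)$ uniformly from $\{1,\dots,T\}\times\mathcal Y$. It acts in slot $t$, provided that $K_t$ is Byzantine and that output $y$ would cause a trigger at time $t$ with some $U\ne W$. Sensor $K_t$ then answers this and all later queries as an honest sensor holding $U$. The other Byzantine sensors follow the second attack of Lemma 2 with $(u,v)=(U,W)$.

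Fix a transcript $h$ that triggers at its last slot $t$, with message $u$ and last output $y$. Let $h^-$ be $h$ without this output, and fix $v\ne u$. Under the delay attack, the event $\{H_\sigma=h,\,W=u,\,V=v\}$ has probability
$$\mu(h,v)=\mathbb P^\circ(h^-)\,r_{t-1}(u)\,f_t(u)(y)\,\frac{r_{t-1}(v)}{1-r_{t-1}(u)}.$$
Under the deception attack, consider the event that $W=v$, the guess is $(t,y)$, $K_t$ is Byzantine and $H_t=h$. Its probability is
$$\frac{\beta}{T|\mathcal Y|}\,\mathbb P^\circ(h^-)\,r_{t-1}(v)\,f_t(u)(y)\ \ge\ \frac{\beta}{T|\mathcal Y|\Lambda}\,\mu(h,v),\tag{5}$$
because $1-r_{t-1}(u)>1/\Lambda$. These events are disjoint for distinct $(h,v)$, and $\mu$ has total mass $\gamma$.

*Step 3: the time to confirm the message.* Draw $(h,v)$ from $\mu/\gamma$. Continue up to time $\min(N,T)$, conditioned on the corresponding event of Step 2. Call the resulting law $\mathbb P_0$ for the delay attack and $\mathbb P_1$ for the deception attack.

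In both cases the statuses of the sensors other than $K_\sigma$ are still i.i.d. Sensor $K_\sigma$ behaves identically in the two cases, so its outputs can be treated as randomization by the fusion center. Lemma 2 gives
$$D(\mathbb P_0\|\mathbb P_1)\le D_\beta\,\mathbb E_0[N-\sigma].\tag{6}$$

Let $\mathcal E=\{N\le T,\ \hat W=u\}$. Then $\mathbb P_0(\mathcal E^c)\le(\epsilon+n/T)/\gamma=O(1/\Lambda)$. Under the deception attack $\mathcal E$ is an error, so (5) gives $\mathbb P_1(\mathcal E)\le\epsilon T|\mathcal Y|\Lambda/(\beta\gamma)$. By data processing,
$$D(\mathbb P_0\|\mathbb P_1)\ge\mathbb P_0(\mathcal E)\log\frac1{\mathbb P_1(\mathcal E)}-\log2\ge\log\frac1\epsilon-O(\log\Lambda).\tag{7}$$
The mean length under the delay attack is at least $\mathbb E^\circ\sigma+\gamma\,\mathbb E_0[N-\sigma]$. The bound follows from (4), (6) and (7). ∎

*Proof of the lower bound in Theorem 2.* The Byzantine sensors will degrade their channel by an amount too small to detect reliably. Put
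$$n_0=\Big\lfloor\frac{\log M}{2\log|\mathcal Y|}\Big\rfloor,\qquad\theta=\frac{\beta(1-\epsilon)}4,\qquad q_{\min}=\min_{x,y}q(y|x).$$

Given its coins, the fusion center can reach at most $|\mathcal Y|^{n_0}\le\sqrt M$ different estimates in fewer than $n_0$ slots. The coins are independent of $W$. Thus $\Pr(N\ge n_0)\ge1-\epsilon-M^{-1/2}\ge(1-\epsilon)/2$ for large $M$. Let $N_B$ count the polls of Byzantine sensors in the first $n_0$ slots. Under the passive attack,
$$\mathbb E^\circ N_B=\beta\,\mathbb E^\circ\min(N,n_0)\ge2\theta n_0.$$

Now let Byzantine sensors produce the output law $(1-\delta)f_t(W)+\delta Q^*$, where $\delta=\theta\sqrt{2q_{\min}/n_0}$. Its divergence from $f_t(W)$ is at most the $\chi^2$-divergence, which is at most $\delta^2/q_{\min}$. By the chain rule and Pinsker's inequality, the joint law of $W$, the statuses and the first $n_0$ slots moves by at most $\theta$ in total variation. Hence $\mathbb EN_B\ge\theta n_0$ under this attack.

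By convexity, $D(p_t\|Q^*)\le(1-\delta)C$ whenever $K_t$ is Byzantine. Lemma 1 and (2) give
$$\mathbb EN\ge\frac{(1-\epsilon)\log M-\log2}{C}+\theta^2\sqrt{2q_{\min}n_0}.\qquad∎$$

### B. Coding Strategy

The code runs in rounds. Each round *delivers* a candidate $U$ and then *verifies* it. Set
$$b=\big\lceil\sqrt{\log M}+2\log\Lambda\big\rceil.$$

*Votes.* Consider any statement about $W$, possibly depending on the transcript. Since $C>0$, there is an output $y^*$ with $q^+:=\max_xq(y^*|x)>q^-:=\min_xq(y^*|x)$. Ask a fresh sensor to send a maximizing input if the statement is true, and a minimizing input otherwise. Given any past,
$$\Pr(Y=y^*)\ \begin{cases}\ge(1-\beta)q^++\beta q^-&\text{if it is true,}\\ \le(1-\beta)q^-+\beta q^+&\text{if it is false.}\end{cases}\tag{8}$$
The gap is $(1-2\beta)(q^+-q^-)>0$. By the Azuma–Hoeffding inequality, a constant number of such polls gives a *vote* that is correct with conditional probability at least $0.9$.

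*Checks.* To *check* a statement, start a counter at 0 and take repeated votes. Add 1 for "true" and subtract 1 for "false". Confirm the statement at $b$ and reject it at $-1$. Apply Ville's inequality to $9^{\pm\text{counter}}$, and note that the drift is at least $0.8$ in the correct direction. This gives two facts.

- A false statement is confirmed with probability at most $9^{-b}$, and its check takes $O(1)$ slots on average.
- A true statement is confirmed with probability at least $8/9$, and its check takes $O(b)$ slots on average.

*Delivery.* The fusion center keeps a weight $\omega(w)$ for each message. Define
$$\Omega=\sum_{w\ne W}\omega(w),\qquad Z=\log\frac{\omega(W)}{\Omega},\qquad c=\max_{q(y|x)>0}\Big|\log\frac{q(y|x)}{Q^*(y)}\Big|.$$
One sensor at a time acts as the sender, in blocks of $b$ slots. A sender is *late* once, for some $j$, the increase of $Z$ over its first $j$ blocks has been less than
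$$j(bC-2)-(c^2+2)b.\tag{9}$$
A late sender stays late. Lateness is determined by $W$ and the transcript, so the fusion center can check it without knowing $Z$.

The procedure is as follows.

0. Set all weights to 1 and choose a fresh sender.
1. In each of $b$ slots, draw new symbols $X_t(w)$, $1\le w\le M$, i.i.d. from $P^*$. Ask the sender for $X_t(W)$.
2. With $\iota(w)=\sum_t\log\frac{q(Y_t|X_t(w))}{Q^*(Y_t)}$ summed over the block, multiply each $\omega(w)$ by $1+e^{\iota(w)}$. Let $U$ be a message of largest weight.
3. Check "$W=U$". If it is confirmed, output $U$ and end the delivery.
4. Check "the sender is late". If it is confirmed, choose a fresh sender. Return to step 1.

The added 1 in step 2 limits the harm done by a lie. The weight $\omega(W)$ never decreases, so no block lowers $Z$ by more than $cb+1$.

*Verification.* This phase uses a score for interviews.

**Lemma 3.** *For $0<\lambda<D_\beta$, there are an interview $\pi$ and a real function $g$ of the record such that, for all $m_0\in\mathcal M_0$ and $m_1\in\mathcal M_1$,*
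$$\mathbb E_{\pi m_0}g\ge\lambda\,\mathbb E_{\pi m_0}|s|,\qquad\mathbb E_{\pi m_1}e^g\le1,\qquad\mathbb E_{\pi m_0}e^g\le1/\beta.\tag{10}$$

*Proof.* Choose $\pi$ for which the minimum in (1) exceeds $\lambda$. Recall that
$$D(F_0\|F_1)=\sup_g\big[\mathbb E_{F_0}g+1-\mathbb E_{F_1}e^g\big].$$
The expression $\mathbb E_{\pi m_0}[g-\lambda|s|]+1-\mathbb E_{\pi m_1}e^g$ is concave in $g$ and affine in $(m_0,m_1)$. Its min-sup value is positive. By Sion's theorem, a single $g$ makes it nonnegative for all $(m_0,m_1)$.

Let $z=\max_{m_1}\mathbb E_{\pi m_1}e^g$, and replace $g$ by $g-\log z$. Since $z-1\ge\log z$, the first two inequalities follow. The third is obtained from the second with $m_1=(1-\beta)\rho_1+\beta m_0$. ∎

Apply the lemma with $1/\lambda=1/D_\beta+1/\Lambda$. Interview fresh sensors one after another, with $W=U$ as hypothesis 0 and $W\ne U$ as hypothesis 1. Accept $U$ as the final estimate as soon as the scores sum to at least $\log(1/\epsilon)$. If this has not happened within $\lceil\Lambda^2\rceil$ slots, begin a new round.

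### C. Error Probability and Duration of the Two Phases

The next two lemmas hold for large $\Lambda$, under every attack, and conditionally on $W$ and on everything before the phase.

**Lemma 4.** *Delivery takes at most $\log M/C+O(b)$ slots on average. It outputs $U\ne W$ with probability at most $e^{-b}\le\Lambda^{-2}$.*

*Proof.* We first show that an honest sender is never late with probability at least $1/2$.

For $w\ne W$, the symbols $X_t(w)$ are independent of this sender's outputs, so $\mathbb Ee^{\iota(w)}=1$. Hence $2^{-j}\Omega$ is a martingale in the number $j$ of blocks it has sent. By Ville's inequality, with probability at least $3/4$, the increase of $\log\Omega$ is at most $j\log2+\log4$ for all $j$.

Next, $\iota(W)$ is a sum of $b$ i.i.d. terms in $[-c,c]$ with mean $C$. With $\zeta=2/(bc^2)$, Hoeffding's lemma gives $\mathbb E\exp\{-\zeta(\iota(W)-bC+1)\}\le1$. By Ville's inequality, with probability at least $3/4$, the increase of $\log\omega(W)$ is at least $j(bC-1)-bc^2\log2$ for all $j$.

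When both events hold, the increase of $Z$ is always at least (9). Since a fresh sender is honest with probability above $1/2$, each sender becomes late with conditional probability at most $3/4$.

Now cut the delivery off after an arbitrary fixed number of blocks. The bounds below do not depend on the cutoff, so monotone convergence removes it. Let

- $J$ be the number of blocks;
- $S$ be the number of senders used;
- $B$ be the number of blocks after which the sender is late;
- $G$ be the number of blocks after which $U=W$.

Each block counted by $G$ ends the delivery with conditional probability at least $8/9$. Each block counted by $B$ is its sender's last with at least that probability. Each sender but the last either became late or was replaced after a false confirmation. Therefore
$$\mathbb EG\le\tfrac98,\qquad\mathbb EB\le\tfrac98\mathbb ES,\qquad\mathbb ES\le1+\tfrac34\mathbb ES+9^{-b}\mathbb EJ.\tag{11}$$

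Initially $Z\ge-\log M$. Apply (9) to the blocks of each sender before it becomes late, and the bound $cb+1$ to its remaining blocks. After block $j\le J$ of the delivery,
$$Z\ge-\log M+j(bC-2)-O(b)(S+B).$$
If $Z>0$, then $U=W$. Hence
$$J\le G+\frac{\log M+O(b)(S+B)}{bC-2}.$$
Take expectations and use (11) and $\log M\le b^2$. This gives $(1-O(9^{-b}))\,\mathbb EJ\le\log M/(bC)+O(1)$, and so
$$\mathbb EJ\le\frac{\log M}{bC}+O(1)=O(b),\qquad\mathbb EB=O(1).$$

The blocks use $b\,\mathbb EJ$ slots on average. The checks use $O(\mathbb EJ)+O(b)(\mathbb EG+\mathbb EB)=O(b)$. A wrong output requires a false confirmation in step 3, which has probability at most $9^{-b}\mathbb EJ\le e^{-b}$. ∎

**Lemma 5.** *If $U\ne W$, verification accepts with probability at most $\epsilon$. If $U=W$, it takes at most $\log(1/\epsilon)/D_\beta+O(\log\Lambda)$ slots on average, and fails to accept with probability $O(1/\Lambda)$.*

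*Proof.* Let $s_1,s_2,\dots$ be the records, and let $\Sigma_j=\sum_{i\le j}g(s_i)$. If $U\ne W$, then $e^{\Sigma_j}$ is a supermartingale by (10). Ville's inequality gives the first claim.

Let $U=W$, and ignore the time limit. Let $\nu$ be the number of interviews until acceptance, capped at an arbitrary positive integer. Let $\tau\ge\nu$ be the number of slots they use. By (10), optional stopping and Jensen's inequality,
$$\lambda\,\mathbb E\tau\le\mathbb E\Sigma_\nu\le\log\frac1\epsilon+\mathbb Eg(s_\nu),$$
$$\mathbb Eg(s_\nu)\le\log\mathbb E\sum_{i\le\nu}e^{g(s_i)}\le\log\frac{\mathbb E\tau}{\beta}.$$
These inequalities involve neither the cap nor the depth of $\pi$. They give first $\mathbb E\tau=O(\Lambda)$, and then
$$\mathbb E\tau\le\frac{\log(1/\epsilon)}{D_\beta}+O(\log\Lambda).$$
Remove the cap. By Markov's inequality, the time limit is exceeded with probability $O(1/\Lambda)$. ∎

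### D. Code Length

Wrong candidates add at most $\Lambda^{-2}\lceil\Lambda^2\rceil=O(1)$ to the mean verification time of a round. By Lemmas 4 and 5, each round has conditional mean length at most
$$\frac{\log M}{C}+\frac{\log(1/\epsilon)}{D_\beta}+O(b).\tag{12}$$
A round is repeated with conditional probability $O(1/\Lambda)$, so the mean number of rounds is $1+O(1/\Lambda)$. Since (12) is $O(\Lambda)$, the total mean length also has the form (12). The error probability is at most $(1+O(1/\Lambda))\Lambda^{-2}\epsilon\le\epsilon/\Lambda$.

Finally, let the fusion center guess without polling with probability $\epsilon(1-1/\Lambda)$, and run the code otherwise. The error probability is then at most $\epsilon$, and the mean length is multiplied by $1-\epsilon+\epsilon/\Lambda$. This proves the upper bound in Theorem 1, and completes Theorem 2.

The two bounds in Theorem 1 show that $N^*(\lceil e^{nR}\rceil,e^{-nE})/n\to R/C+E/D_\beta$. This gives the formula for $E(R)$. ∎

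### E. Byzantine Majorities

*Converse of Theorem 3.* We extend the two-group attack of [1]. Put $W_1=W$, and draw $W_2,\dots,W_L$ independently and uniformly. Each Byzantine sensor independently acts as an honest holder of $W_i$ with probability $(1-\beta)/\beta$ for each $i\ge2$. Otherwise it sends a fixed symbol. This is possible because $(L-1)(1-\beta)\le\beta$.

The joint law of the messages and the transcript is symmetric in $W_1,\dots,W_L$. So each $W_i$ is on the list with probability at least $1-\epsilon$. Allowing for coincidences among them, $L(1-\epsilon)\le\ell+L^3/M$. Hence no code exists for large $M$ if $1-\epsilon>\ell/L$. In all cases, Lemma 1, independence and (2) give
$$C\,\mathbb EN\ge\sum_{i=1}^LI(W_i;H_N)\ge L\big[(1-\epsilon)\log(M/\ell)-\log2\big].$$

*Achievability.* Suppose $1-\epsilon<\ell/L$. We may assume $\ell\le L$. Fix $0<R<C$ and a small $\eta>0$.

Form a committee of $k$ fresh sensors, and put $k_0=\lfloor k/(L+1)\rfloor+1$. Since $1-\beta>1/(L+1)$, we can choose $k$ so large that $\lfloor k/k_0\rfloor=L$ and that at least $k_0$ members are honest with probability at least $1-\eta$. Cut the message into $d$ equal chunks.

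The fusion center maintains a partition of the committee into groups. A group of size $j$ owns $\lfloor j/k_0\rfloor$ tokens and a sequence of accepted chunks. At first there is one group, and $\ell$ of its $L$ tokens are marked. While some group with a marked token has fewer than $d$ chunks, the following round is run on it.

1. One member sends the next chunk with a block code of rate $R$.
2. Each other member is shown the decoded chunk and reports, by a repetition code, whether it is right. The sender counts as agreeing.
3. If all agree, the chunk is accepted. Otherwise the group splits into those who agreed and those who did not. Both parts inherit the earlier chunks. The tokens are shuffled uniformly and dealt to the two parts, and any surplus is discarded.

The output list consists of the messages of the groups that hold marked tokens.

There are fewer than $k$ splits. Charge each acceptance to a marked token of its group. No token is charged more than $d$ times, so there are at most $\ell d+k$ rounds. For large $M$ and a sufficiently long fixed repetition code, the probability that any honest transmission is misdecoded is thus at most $\eta$. The length is at most
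$$(\ell d+k)\Big(\frac{\log M}{dR}+O(1)\Big),$$
where the $O(1)$ does not depend on $M$.

Suppose at least $k_0$ members are honest. Until an honest transmission is misdecoded, the honest members stay in one group. That group owns a token and accepts only true chunks. The fraction of its tokens that are marked is a martingale, because each deal is uniform and takes place after the split is fixed. Stopped at the first misdecoding, this martingale lies in $[0,1]$ and has mean $\ell/L$. Therefore $W$ is listed with probability at least $\ell/L-2\eta$ overall.

Run this code with probability $(1-\epsilon)/(\ell/L-2\eta)$, and otherwise stop at once. Let $M\to\infty$, then $d\to\infty$, then $\eta\to0$ and $R\to C$. The rate tends to $C/(L(1-\epsilon))$. ∎

### F. Evaluation of the Exponent

We prove Proposition 1. A Byzantine sensor that acts honestly for the wrong hypothesis gives the *flip pair*
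$$m_0^*=(1-\beta)\rho_0+\beta\rho_1,\qquad m_1^*=\beta\rho_0+(1-\beta)\rho_1.$$

*(a)* Positivity of $D_{\beta,1}$ follows from (8) and Pinsker's inequality. Taking $m_1=(1-\beta)\rho_1+\beta m_0$ gives $D_\beta\le\log(1/\beta)$. Since $m_i^*=(1-2\beta)\rho_i+\beta(\rho_0+\rho_1)$, convexity and the chain rule give
$$D(\pi m_0^*\|\pi m_1^*)\le(1-2\beta)\,C_1\,\mathbb E_{\pi\rho_0}|s|\le\frac{1-2\beta}{1-\beta}\,C_1\,\mathbb E_{\pi m_0^*}|s|.$$

*(b)* Let $\phi_1$ be the logarithm in the claimed formula, and let $\Delta=(1-2\beta)(a-a')\phi_1$.

For one poll with $x_0\ne x_1$, let $g$ equal $\phi_1$ at output $x_0$, $-\phi_1$ at output $x_1$, and 0 elsewhere. Input $x_1$ minimizes $\mathbb Eg$, and input $x_0$ maximizes $\mathbb Ee^g$. So the flip pair is the worst case, and $\mathbb E_{\pi m_0}g\ge\Delta$ and $\mathbb E_{\pi m_1}e^g\le1$ for all $m_0,m_1$. The variational formula in the proof of Lemma 3 gives $D_{\beta,1}\ge\Delta$.

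For the reverse bound, use the flip pair against any interview. First suppose $a'>0$. Along any record, $\rho_0/\rho_1=(a/a')^j$ for an integer $j$, and $\log(m_0^*/m_1^*)=\phi\big(j\log(a/a')\big)$, where
$$\phi(t)=\log\frac{(1-\beta)e^t+\beta}{\beta e^t+1-\beta},\qquad\phi'(t)=\frac{\sinh\xi}{\cosh t+\cosh\xi},\qquad\xi=\log\frac{1-\beta}\beta.$$
The derivative is even and decreasing in $|t|$. Each poll changes $j$ by at most 1, so it changes $\log(m_0^*/m_1^*)$ by at most $\phi_1$ in absolute value.

If $x_0=x_1$, the two conditional laws of the next output coincide. Otherwise they agree outside $\{x_0,x_1\}$, both give this set mass $a+a'$, and their ratio on it lies in $[e^{-\phi_1},e^{\phi_1}]$. By convexity of $r\log r$, the divergence is largest when the ratio takes only the two extreme values. That is the case $j=0$, where the divergence is $\Delta$. The chain rule gives $D_\beta\le\Delta$.

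If $a'=0$, each poll contributes at most $\Delta$ while $\rho_0=\rho_1$. Once these differ, one of them is zero, and later polls contribute nothing.

*(c)* Take $D_{\beta,1}/2\le\lambda<D_\beta$, with $\pi,g$ from Lemma 3. Cut $\pi$ off after $T$ polls. Extend any $m_0,m_1$ for the shortened interview to the full one, and put $F_i=\pi m_i$ and $p=F_0(|s|\ge T)$. By (10), Jensen's inequality and Markov's inequality,
$$p\le\frac{\log(1/\beta)}{\lambda T},\qquad\mathbb E_{F_0}[g;\,|s|\ge T]\le p\log\frac1{\beta p}.$$
Merge all records with $|s|\ge T$ into one cell. On the others, use $F_0\log(F_0/F_1)\ge F_0g+F_0-F_1e^g$. The shortened interview then has divergence at least
$$\mathbb E_{F_0}[g;\,|s|<T]-p+p\log p\ \ge\ \lambda\,\mathbb E_{F_0}|s|-p\log\frac e{\beta p^2}.$$
Its mean length lies between 1 and $\mathbb E_{F_0}|s|$. Hence $D_{\beta,T}\ge\lambda-O(T^{-1}\log T)$, uniformly in $\lambda$. Let $\lambda\uparrow D_\beta$.

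*(d)* Let $q(1|0)=0$ and $q(1|1)=p\in(0,1)$, and let $\beta\to0$. In one poll with distinct inputs, the flip pair gives Bernoulli laws with parameters $(1-\beta)p$ and $\beta p$, in one order or the other. Thus
$$D_{\beta,1}\le p\log(1/\beta)+(1-p)\log(1-p)+o(1).$$

Now repeat the pair $(1,0)$ until an output 1 appears, for at most $T=\lceil\beta^{-1/2}\rceil$ polls. Under every $m_0$, a 1 appears with probability at least $1-\beta-(1-p)^T$, and the mean length is at most $1/p+\beta T$. Under every $m_1$, a 1 appears with probability at most $\beta$. Data processing gives $D_\beta\ge p\log(1/\beta)-o(1)$. The claim follows because $(1-p)\log(1-p)<0$. ∎

## IV. Conclusion

A Byzantine fraction $0<\beta<1/2$ leaves the capacity of cooperative fusion unchanged, but it replaces Burnashev's constant by the strictly smaller $D_\beta$. On channels with positive entries, it also forces a square-root overhead at fixed error probability. For any $\beta<1$, a list of size $L=\lfloor1/(1-\beta)\rfloor$ allows vanishing error at rates up to $C/L$.

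The delivery phase also tolerates misinformed sensors that hold independent uniform messages, provided the correctly informed honest sensors outnumber the Byzantine ones. Such sensors add the same known term to both bounds in (8), and the constant $3/4$ in (11) becomes another constant below 1. Lemma 4 therefore bounds the overhead by $O(\sqrt{\log M})$ at fixed error probability in that setting too.

Three questions remain open: the constant in Theorem 2, the true second-order term for channels with zero entries, and the boundary case $1-\epsilon=\ell/L$ of Theorem 3.
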